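\documentclass[10pt,final,conference,letterpaper,onecolumn,oneside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathit{SNR}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Analog Network Coding in Layered Networks:\\ A Min-Cut Theorem for Relaying without Noise Cancellation, and a Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest unicast rate that analog network coding can deliver over a Gaussian network of $M$ relays in $L$ layers, under per-node power constraints. Earlier characterizations of this rate need a single relay layer, symmetric gains, or a bottleneck confined to one layer.

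We show that the governing quantity is $\Gamma$, the minimum over all cuts of the total power that can be beamformed across the cut. For nonnegative channel gains and scaling factors, the optimal rate is within $\log(L+1)+1$ bits of $\frac12\log(1+\Gamma)$ whenever $\Gamma\ge4(L+1)M$. This gap does not depend on the number of relays per layer, and its logarithmic growth in $L$ is unavoidable. For arbitrary real gains the same expression is achievable within $O(L)$ bits once $\Gamma\ge2^{O(L)}M$, and it can be exceeded only by cancelling noise. For nonnegative gains and scaling factors we also locate the boundary of efficient computation. If the optimal rate is at least $\frac12\log M+O(\log(L+1))$, a polynomial-time scheme comes within $2\log(L+1)+3$ bits of it. In contrast, for every $0<\epsilon<1$ and a depth depending only on $\epsilon$, it is NP-hard to tell an optimal rate of at least $\frac{1-\epsilon}{2}\log M$ from one of at most $1/M$.
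\end{abstract}

\section{Introduction}
\label{sec:intro}
In analog network coding (ANC) a relay does not decode. It multiplies the noisy superposition that it hears by a scaling factor and retransmits it \cite{katti,maric}. Designing such a scheme means choosing one number per relay. These choices interact, because each one changes the signal, the noise and the admissible scaling factors at all later nodes.

For layered networks, full-power relaying approaches capacity when all relays operate at high SNR \cite{maric}. Liu and Cai \cite{liucai} bound the ANC rate by cuts that separate two consecutive layers, and show that their bound is asymptotically tight when one layer is the bottleneck. They list a tight upper bound for general networks as their first open problem. With one relay layer, the optimal scaling factors are known exactly \cite{jing,greedy}, and the optimal rate exceeds that of the best single relay by only $O(\log M)$ bits \cite{nazaroglu}.

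Agnihotri, Jaggi and Chen \cite{layerwise,greedy} ask for the optimal ANC rate of an arbitrary layered network. They propose to fix the scaling factors one layer at a time, and give a greedy scheme for doing so. They regard the general problem as intractable because its objective is a ratio of posynomials, but give no hardness proof. The greedy scheme also has no guarantee that is uniform over networks. In fact, Example~1 below shows that layer-by-layer optimization can lose arbitrarily many bits.

In this paper we give a min-cut theorem for ANC and determine when it can be realized efficiently. The value of a cut is the largest total power that its source side can deliver to its destination side by sending a common signal. Let $\Gamma$ be the smallest cut value. With $M$ relays in $L$ layers, our results are as follows.
\begin{itemize}
\item For nonnegative gains and scaling factors, which is the posynomial setting, the optimal SNR, denoted $\SNR^+$, satisfies
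\[
\frac{\sqrt\Gamma}{L+1}-\sqrt{\frac{M}{L+1}}\ \le\ \sqrt{\SNR^+}\ \le\ \sqrt\Gamma .
\]
For arbitrary real gains the lower bound remains achievable with its first term multiplied by $2^{-3L-4}$. The upper bound then holds for every scheme that is given no credit for noise cancellation (Theorem~\ref{thm:mincut}). Some such restriction is necessary (Example~3).
\item For arbitrary real gains, $\Gamma$ can be estimated within a factor $O(L^2)$ in polynomial time. For nonnegative gains, scaling factors within $O(\log(L+1))$ bits of $\frac12\log(1+\Gamma)$ can be found in polynomial time once $\Gamma\ge64(L+1)^4M$ (Theorem~\ref{thm:alg}).
\item Below $\frac12\log M$ bits the rate is NP-hard to approximate, with or without sign restrictions on the scaling factors (Theorem~\ref{thm:hard}). For nonnegative gains and scaling factors, $\frac12$ is therefore the smallest coefficient of $\log M$ that a polynomial-time scheme can guarantee for its loss at every fixed depth, unless $\mathrm P=\mathrm{NP}$.
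\end{itemize}
Unlike the capacity approximations of \cite{adt}, whose gap is linear in the number of nodes, these results concern the rate of ANC itself. The proofs borrow the ideas of matrix scaling \cite{sinkhorn} and blocking flows \cite{dinic}, and use Grothendieck's inequality \cite{krivine} to choose signs.

\textit{Organization:} Section~\ref{sec:model} sets up the model and defines the cut value. Section~\ref{sec:mincut} proves the min-cut theorem, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:hard} proves hardness. Section~\ref{sec:exa} contains three examples and Section~\ref{sec:concl} lists what remains open.

\section{System Model}
\label{sec:model}
We use the model of \cite{greedy}. The node set $V$ consists of layers $V_0=\{s\},V_1,\dots,V_L,V_{L+1}=\{t\}$, where $L\ge1$. The set of relays is $R=V_1\cup\dots\cup V_L$, and $M=|R|$. The real gain $h_{ij}$ is zero unless $j$ lies in the layer after that of $i$. If node $i$ has power limit $P_i$ and the noise variance is $\sigma^2$, replacing $h_{ij}$ by $h_{ij}\sqrt{P_i}/\sigma$ makes all of these equal to one. All paths between two given nodes have equal delay, so we drop the time index:
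\[
y_j=\sum_i h_{ij}x_i+z_j\quad(j\ne s),\qquad x_j=\beta_jy_j\quad(j\in R).
\]
Here $x_s$ and the $z_j$ are independent standard Gaussians. The scaling vector $\bb=(\beta_j)_{j\in R}$ is \emph{feasible} if $\E x_j^2\le1$ for every relay. The destination receives
\[
y_t=h_s(\bb)\,x_s+\sum_{j\ne s}u_j(\bb)\,z_j,\qquad u_t=1,\quad u_j=\beta_j\sum_k h_{jk}u_k\quad(j\in R).
\]
Its noise power is $N(\bb)=\sum_{j\ne s}u_j(\bb)^2$. The rate is $\frac12\log(1+\SNR(\bb))$, where $\SNR(\bb)=h_s(\bb)^2/N(\bb)$. Logarithms are to base two, $|\cdot|$ is the Euclidean norm, and $f(U)=\sum_{j\in U}f_j$ for a vector $f$ and a set $U$.

\textit{Problem Formulation:} Let $\SNR^*$ be the maximum of $\SNR(\bb)$ over feasible $\bb$. When all gains are nonnegative, let $\SNR^+$ be the maximum over feasible $\bb\ge0$.

When negative numbers are allowed, one relay may cancel noise forwarded by another. To isolate this effect, let $\bb^Z$ be $\bb$ with the relays in the set $Z$ switched off, and define the \emph{cancellation-free SNR}
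\[
\SNR^\flat(\bb)=\frac{h_s(\bb)^2}{\max_{Z}N(\bb^Z)}\ \le\ \SNR(\bb).
\]
The two sides are equal exactly when switching relays off never increases the noise at $t$. This is always the case for nonnegative gains and $\bb\ge0$.

A \emph{cut} is a set $S\subset V$ with $s\in S$ and $t\notin S$. Define
\begin{equation}
\label{eq:cut}
\Gamma(S)=\max_{\xi\in[-1,1]^S}\ \sum_{j\notin S}\Big(\sum_{i\in S}h_{ij}\xi_i\Big)^2,\qquad
\Gamma=\min_S\Gamma(S),\qquad I_{cut}=\tfrac12\log(1+\Gamma).
\end{equation}
For nonnegative gains the maximum is attained at $\xi=\one$, and the cuts $V_0\cup\dots\cup V_l$ give the bound of \cite[Theorem 1]{liucai}. The other cuts are essential. In the two-relay diamond with $h_{s1}=h_{2t}=B$ and $h_{s2}=h_{1t}=1$, both layer cuts have value at least $B^2$, whereas $\Gamma\le2$.

We use two standard facts. A \emph{correlation matrix} is the Gram matrix of a family of unit vectors.
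\begin{itemize}
\item \emph{Semidefinite duality} \cite{sdp}. For symmetric $Q$, the maximum of $\tr(QC)$ over correlation matrices $C$ equals the minimum of $\sum_ip_i$ subject to $\diag(p)\succeq Q$. Both are attained, and optimal pairs satisfy $(\diag(p)-Q)C=0$. Hence for any optimal $C$, the numbers $p_i=(QC)_{ii}$ satisfy $\diag(p)\succeq Q$.
\item \emph{Grothendieck's inequality}, whose constant is less than $2$ \cite{krivine}. For any real matrix $(Q_{ij})$ and unit vectors $v_i,v'_j$,
\begin{equation}
\label{eq:groth}
\sum_{i,j}Q_{ij}\langle v_i,v_j'\rangle\le2\max_{\chi_i,\chi'_j\in\{\pm1\}}\sum_{i,j}Q_{ij}\chi_i\chi_j'.
\end{equation}
\end{itemize}

\section{General layered networks: a min-cut theorem}
\label{sec:mincut}
We start with the upper bound.

\begin{lemma}
\label{lem:converse}
For every feasible $\bb$ and every cut $S$, $h_s(\bb)^2\le\Gamma(S)\,N(\bb^S)$.
\end{lemma}
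\begin{IEEEproof}
Let $\xi_i$ be the coefficient of $x_s$ in $x_i$. Feasibility gives $|\xi_i|\le1$. The gain $h_s$ is a sum over the paths from $s$ to $t$. Grouping these paths by the link on which they leave $S$ for the last time gives
\[
h_s(\bb)=\sum_{j\notin S}u_j(\bb^S)\sum_{i\in S}h_{ij}\xi_i .
\]
Now apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

For achievability we give each relay a transmit weight $a_j$ and a receive weight $w_j$, at least one of which equals $1$. We choose the weights so that a certain flow is conserved at every relay. The relays with $a_j=1$ then define a cut that certifies that the flow is large.

\begin{lemma}
\label{lem:balance}
There exist weights $a_j,w_j\in[0,1]$ with $a_s=w_t=1$, numbers $f_j\ge0$ and unit vectors $v_j$ with the following properties. For $1\le l\le L+1$, let $T_l$ be the matrix with entries $(T_l)_{ji}=w_jh_{ij}a_i$, where $j\in V_l$ and $i\in V_{l-1}$. Then
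\begin{enumerate}
\item[(i)] $|T_lx|^2\le\sum_{i\in V_{l-1}}f_ix_i^2$ for all real vectors $x$;
\item[(ii)] $|\sum_i(T_l)_{ji}v_i|^2=f_j$ for all $j\in V_l$;
\item[(iii)] $f(V_0)=\dots=f(V_{L+1})=\Phi$ for some $\Phi\ge\Gamma/(L+1)$.
\end{enumerate}
If all gains are nonnegative, one may take every $v_i$ to be the scalar $1$.
\end{lemma}
\begin{IEEEproof}
For $\phi\in[-1,1]^R$ put $a_j=\min(1,1+\phi_j)$ and $w_j=\min(1,1-\phi_j)$. Given also a correlation matrix $C_l$ on $V_{l-1}$ for each $l$, define the outflows and inflows
\[
p_i=(T_l^\top T_lC_l)_{ii}\quad(i\in V_{l-1}),\qquad q_j=(T_lC_lT_l^\top)_{jj}\quad(j\in V_l).
\]
Map $(\phi,(C_l))$ to the set of all $(\phi',(C'_l))$ such that $\phi'_j$ is the point of $[-1,1]$ nearest to $\phi_j+q_j-p_j$, and $C_l'$ maximizes $\tr(T_l^\top T_lC')$ over correlation matrices $C'$. The domain is compact and convex. The map has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem \cite{kakutani}. For nonnegative gains the all-ones matrix is always a maximizer, so we hold every $C_l$ equal to it and vary only $\phi$.

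At the fixed point, duality gives $\diag(p)\succeq T_l^\top T_l$ on each layer. In particular $p\ge0$, and clearly $q\ge0$. We claim that $p_j=q_j$ at every relay. This is immediate if $|\phi_j|<1$. If $\phi_j=1$, then $q_j\ge p_j$, and $w_j=0$ forces $q_j=0$. If $\phi_j=-1$, then $p_j\ge q_j$, and $a_j=0$ forces $p_j=0$. This proves the claim.

Let $f_j$ be the common value, with $f_s=p_s$ and $f_t=q_t$, and let the $v_i$ be Gram vectors of the $C_l$. Then (i) and (ii) hold. The layer sums agree because $p(V_{l-1})=q(V_l)$.

Finally, let $S=\{s\}\cup\{j\in R:\phi_j\ge0\}$. Then $a_i=1$ on $S$ and $w_j=1$ off $S$. Extend any $\xi\in[-1,1]^S$ by zeros. By (i), for each $l$,
\[
\sum_{j\in V_l\setminus S}\Big(\sum_{i\in S}h_{ij}\xi_i\Big)^2\le|T_l\xi|^2\le\Phi .
\]
Summing over $l$ gives $\Gamma\le\Gamma(S)\le(L+1)\Phi$.
\end{IEEEproof}

Assume $\Gamma>0$, so that $\Phi>0$. We switch off every relay with $f_j=0$ and remove it from its layer. By (i) its column in the next matrix is zero, so (i)--(iii) remain true. Define
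\[
(A_l)_{ji}=(T_l)_{ji}/\sqrt{f_j},\qquad \|x\|^2=\frac1\Phi\sum_{j\in V_l}f_jx_j^2\quad(x\in\mathbb R^{V_l}).
\]
Then $\|\one\|=1$ on every layer, and (i) and (ii) become
\begin{equation}
\label{eq:contract}
\|A_lx\|\le\|x\|,\qquad \Big|\sum_i(A_l)_{ji}v_i\Big|=1 .
\end{equation}
The first property says that no hop amplifies noise. The second says that a vector-valued signal crosses each hop at full strength. The next lemma extracts a scalar signal that obeys all the amplitude limits. Put
\begin{equation}
\label{eq:c}
c=\begin{cases}1&\text{if all gains are nonnegative,}\\ 2^{-3L-4}&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}
\label{lem:round}
There are vectors $\xi^l\in[-1,1]^{V_l}$, $0\le l\le L$, with $\xi^0=1$, such that the vectors $\eta^l=A_l\xi^{l-1}$ satisfy $|\xi^l_j|\le|\eta^l_j|$ at every relay and $|\eta_t^{L+1}|\ge c$.
\end{lemma}
\begin{IEEEproof}
For nonnegative gains $A_l\one=\one$, and we take $\xi^l=\one$. For general gains we use a random construction.

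Let $1\le l\le L$ and let $\lambda$ be a probability vector on $V_{l+1}$. Apply \eqref{eq:groth} with $Q_{ij}=\lambda_j(A_{l+1})_{ji}$ and the unit vectors $v_j'=\sum_i(A_{l+1})_{ji}v_i$. The left side is $1$, so some sign vector $\chi$ has $\sum_j\lambda_j|(A_{l+1}\chi)_j|\ge\frac12$. By the minimax theorem, there is a random sign vector $\chi^l$ on $V_l$ with
\begin{equation}
\label{eq:signs}
\E|(A_{l+1}\chi^l)_j|\ge\tfrac12\qquad\text{for every }j\in V_{l+1}.
\end{equation}
Take $\chi^1,\dots,\chi^L$ independent. Put $\alpha=4^{-L-1}$ and $\alpha_l=2^{1-l}\alpha$, and define recursively
\[
m^l_j=\min(1,|\eta^l_j|),\qquad \mu_j^l=\min(\alpha_l,\E m_j^l),\qquad \xi_j^l=\chi_j^l\,m_j^l\,\frac{\mu_j^l}{\E m_j^l},
\]
with $0/0=0$. The first two definitions are also used for $l=L+1$. Clearly $|\xi_j^l|\le\min(1,|\eta_j^l|)$. By \eqref{eq:contract}, $|\eta_j^1|=1$, so $\mu^1=\alpha\one$ and $\|\xi^1\|=\alpha$. It follows from \eqref{eq:contract} that $\|\eta^l\|\le\alpha$ for all $l\ge2$ and all outcomes.

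We bound the deficit $e_l=\|\alpha_l\one-\mu^l\|$, starting from $e_1=0$. Write $\circ$ for the entrywise product. Since $m^l$ is independent of $\chi^l$, we have $\E[\xi^l\mid\chi^l]=\chi^l\circ\mu^l$. Jensen's inequality and \eqref{eq:signs} give
\[
\E|\eta_j^{l+1}|\ge\E\big|(A_{l+1}(\chi^l\circ\mu^l))_j\big|\ge\alpha_{l+1}-r_j,\qquad
r_j=\E\big|\big(A_{l+1}(\chi^l\circ(\alpha_l\one-\mu^l))\big)_j\big| .
\]
By convexity of the norm and \eqref{eq:contract}, $\|r\|\le e_l$. Since $\min(1,|x|)\ge|x|-x^2/4$ for all real $x$,
\[
0\le\alpha_{l+1}-\mu_j^{l+1}\le r_j+\min\Big(\alpha_{l+1},\tfrac14\E(\eta_j^{l+1})^2\Big)
\le r_j+\tfrac12\sqrt{\alpha_{l+1}\,\E(\eta_j^{l+1})^2}.
\]
Taking norms yields $e_{l+1}\le e_l+\frac12\alpha\sqrt{\alpha_{l+1}}$. Therefore
\[
e_{L+1}\le\tfrac12\alpha^{3/2}\sum_{l\ge1}2^{-l/2}\le\tfrac32\alpha^{3/2}=\tfrac34\alpha_{L+1}.
\]
The last layer consists of $t$ alone, so $\E|\eta_t^{L+1}|\ge\mu_t^{L+1}\ge\alpha_{L+1}/4=2^{-3L-4}$. Some outcome attains this value.
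\end{IEEEproof}

It remains to make room in the power constraints for the forwarded noise. We do so by letting a relay back off whenever it would exceed its limit.

\begin{theorem}
\label{thm:mincut}
Consider any layered network with real gains, and let $c$ be as in \eqref{eq:c}. Every feasible $\bb$ satisfies $\SNR^\flat(\bb)\le\Gamma$, and some feasible $\bb$ satisfies
\begin{equation}
\label{eq:main}
\sqrt{\SNR(\bb)}\ \ge\ \sqrt{\SNR^\flat(\bb)}\ \ge\ \frac{c\sqrt\Gamma}{L+1}-\sqrt{\frac M{L+1}} .
\end{equation}
If the gains are nonnegative, then this $\bb$ can be taken nonnegative, and $\SNR^+\le\Gamma$.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Lemma~\ref{lem:converse}. For \eqref{eq:main} we may assume $\Gamma>0$. Take the vectors of Lemma~\ref{lem:round}, drop the layer superscripts, and put $d_j=\xi_j/\eta_j\in[-1,1]$, with $0/0=0$. For a random variable $U$ let $\Pi(U)=U/\max(1,\sqrt{\E U^2})$. This is the projection onto the unit ball of a Hilbert space, so it does not increase mean-square distances. Starting from $X_s=x_s$, define layer by layer
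\[
Y_j=w_jy_j/\sqrt{f_j},\qquad X_j=\Pi(d_jY_j),\qquad x_j=a_jX_j .
\]
Then $X_j=d_j'Y_j$ for a constant $d'_j$ between $0$ and $d_j$. This is therefore a feasible ANC scheme, with $\beta_j=a_jw_jd_j'/\sqrt{f_j}$. It is nonnegative if the gains are. For $j\in V_l$,
\[
Y_j=(A_lX)_j+w_jz_j/\sqrt{f_j},\qquad\text{and}\qquad y_t=\sqrt\Phi\,Y_t .
\]

\emph{Noise.} Switch off any set $Z$ of relays, that is, replace their $d'_j$ by zero. A noise vector $z$ entering layer $l$ changes $Y$ on that layer by a vector of norm $\|\cdot\|$ at most $|z|/\sqrt\Phi$. All later maps are contractions, so $y_t$ changes by at most $|z|$. Hence $\sum_{j\in V_l}u_j(\bb^Z)^2\le1$ for each $l$, and $N(\bb^Z)\le L+1$.

\emph{Signal.} Let $\Delta_l=\sum_{j\in V_l}f_j\E(X_j-\xi_jx_s)^2$, so that $\Delta_0=0$. The map $\Pi$ fixes $\xi_jx_s=d_j\eta_jx_s$. Therefore
\[
\Delta_l\le\sum_{j\in V_l}f_j\E(Y_j-\eta_jx_s)^2
=\Phi\,\E\|A_l(X-\xi x_s)\|^2+\sum_{j\in V_l}w_j^2\le\Delta_{l-1}+|V_l| .
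\]
Thus $\Delta_L\le M$. One more use of \eqref{eq:contract} gives $\E(y_t-z_t-\sqrt\Phi\,\eta_tx_s)^2\le M$, and so $|h_s(\bb)|\ge c\sqrt\Phi-\sqrt M$. Divide by $\sqrt{L+1}$ and use $\Phi\ge\Gamma/(L+1)$.
\end{IEEEproof}

If $\Gamma\ge4(L+1)M/c^2$, the last term in \eqref{eq:main} is at most half of the term before it. This gives the following bounds on the rate.

\begin{corollary}
\label{cor:bits}
For nonnegative gains and $\Gamma\ge4(L+1)M$,
\[
I_{cut}-\log(L+1)-1\ \le\ \tfrac12\log(1+\SNR^+)\ \le\ I_{cut}.
\]
For real gains and $\Gamma\ge2^{6L+10}(L+1)M$,
\[
I_{cut}-3L-\log(L+1)-5\ \le\ \max_{\bb\text{ feasible}}\tfrac12\log(1+\SNR^\flat(\bb))\ \le\ I_{cut}.
\]
\end{corollary}

Suppose that some minimum cut $S$ has no link entering it from outside. Then $N(\bb^S)\le N(\bb)$, so by Lemma~\ref{lem:converse} the same bounds hold for the unrestricted optimum $\SNR^*$. If $\{s\}$ or $V\setminus\{t\}$ is a minimum cut, then $I_{cut}$ is the broadcast or multiple-access cut-set bound. In that case, under the conditions of Corollary~\ref{cor:bits}, ANC is within the stated gaps of the network capacity.

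Lemma~\ref{lem:converse} also shows that a scheme which exceeds $\Gamma$ by a large factor must be finely tuned.

\begin{proposition}
\label{prop:precision}
Let $0<\epsilon\le1$. Suppose that every vector obtained by multiplying the entries of $\bb$ by numbers in $[1-\epsilon,1]$ is feasible. Then one of these vectors has SNR at most $(4/\epsilon)^{2L}\Gamma$.
\end{proposition}
\begin{IEEEproof}
Let $S$ be a minimum cut, and let $\bb(r)$ be $\bb$ with its entries in $S$ multiplied by $r$. The vector $U(r)=(u_j(\bb(r)))_{j\ne s}$ is a polynomial in $r$ of degree at most $L$. Let $r^*$ maximize $|U(r)|$ on $[1-\epsilon,1]$. Chebyshev's bound says that a polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^L$ for $|x|\ge1$. Applied to $\langle U(r),U(0)\rangle$, it gives $|U(0)|\le(4/\epsilon)^L|U(r^*)|$. By Lemma~\ref{lem:converse}, $h_s(\bb(r^*))^2\le\Gamma|U(0)|^2$.
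\end{IEEEproof}

\section{Efficient computation: the min-cut and the scaling factors}
\label{sec:alg}
The minimum in \eqref{eq:cut} ranges over $2^M$ cuts, and Lemma~\ref{lem:balance} rests on a fixed-point theorem. We now give polynomial-time substitutes for both. From here on the normalized gains are rational numbers written in binary. We assume that a path of nonzero gains joins $s$ to $t$, which is equivalent to $\Gamma>0$.

\begin{lemma}
\label{lem:estimate}
For gains of arbitrary signs, one can compute in polynomial time a number $\hat\Gamma$ with $\Gamma\le\hat\Gamma\le144(L+1)^2\Gamma$. For nonnegative gains one can also compute a vector $\bar\omega\ge0$ on $V$ such that
\begin{equation}
\label{eq:caps}
|\bar\omega|\le\Gamma^{-1/2},\qquad \sum_{i\in S',\,j\notin S'}h_{ij}\bar\omega_j\ge\frac1{2(L+1)}\quad\text{for every cut }S'.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Theta=\{\theta\in[0,1]^V:\theta_s=1,\ \theta_t=0\}$. With $\theta\in\Theta$ associate the cut
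\[
S=\bigcup_{l=0}^L\Big\{i\in V_l:\ \theta_i\ge1-\frac l{L+1}\Big\}.
\]
Let $G_l$ be the gain matrix from $V_{l-1}\cap S$ to $V_l\setminus S$, and put $\delta=1/(4(L+1))$. Semidefinite programming finds, in polynomial time, a correlation matrix $C_l$ and numbers $p_i$ on $V_{l-1}\cap S$ such that, with $q_j=(G_lC_lG_l^\top)_{jj}$,
\[
\diag(p)\succeq G_l^\top G_l,\qquad q(V_l)\le p(V_{l-1})\le(1+\delta)\,q(V_l).
\]
Here $p$ is extended by zero off $S$, and $q$ by zero on $S$. Note that $p(V)\ge\Gamma(S)\ge\Gamma$. Put $W=q(V)>0$ and $\gamma=(p-q)/W$. Then $|\gamma|\le3$, and the definition of $S$ gives
\[
\langle\gamma,\theta\rangle\ge\frac1W\sum_{l=1}^{L+1}\Big[\Big(1-\frac{l-1}{L+1}\Big)p(V_{l-1})-\Big(1-\frac l{L+1}\Big)q(V_l)\Big]\ge\frac1{L+1}.
\]

As in online gradient descent \cite{zinkevich}, start at a vertex of $\Theta$ and repeatedly replace $\theta$ by the projection of $\theta-\kappa\gamma$ onto $\Theta$. Use $\kappa=1/(18(L+1))$ and $J=36(L+1)^2M$ rounds. For any $\theta'\in\Theta$, a round changes $|\theta-\theta'|^2$ by at most $9\kappa^2-2\kappa\langle\gamma,\theta-\theta'\rangle$, and initially $|\theta-\theta'|^2\le M$. So the average of $\langle\gamma,\theta-\theta'\rangle$ over the rounds is at most $M/(2\kappa J)+9\kappa/2=1/(2(L+1))$. Consequently, for every cut $S'$,
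\begin{equation}
\label{eq:avg}
\text{the average of }\gamma(S')\text{ over the rounds is at least }\frac1{2(L+1)}.
\end{equation}

Let $S'$ be a minimum cut and $B=V\setminus S'$. In any round, $q(B)=\sum_{j\in B\setminus S}|\sum_{i\in S}h_{ij}v_i|^2$, where the $v_i$ are Gram vectors of the $C_l$. Split the inner sum into $i\in S\cap S'$ and $i\in S\cap B$. The first part alone would contribute at most $2\Gamma$. This follows from \eqref{eq:groth}, because for positive semidefinite $Q$ the maximum there is attained with $\chi=\chi'$. The second part alone would contribute at most $p(B)$. By the triangle inequality, $\sqrt{q(B)}\le\sqrt{2\Gamma}+\sqrt{p(B)}$. Hence $q(B)-p(B)\le2\sqrt{2\Gamma W}$, and
\[
\gamma(S')=\frac{p(V)-W+q(B)-p(B)}W\le\delta+2\sqrt{2\Gamma/W}.
\]
By \eqref{eq:avg}, some round has $W\le128(L+1)^2\Gamma$. Since $1+\delta\le9/8$, the smallest value of $p(V)$ over the rounds serves as $\hat\Gamma$.

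For nonnegative gains use the exact solution, in which $C_l$ is the all-ones matrix. Put $g_j=\sum_{i\in S}h_{ij}$ for $j\notin S$, and $g_j=0$ for $j\in S$. Then $q_j=g_j^2$, $p_i=\sum_jh_{ij}g_j$ for $i\in S$, and $W=|g|^2=\Gamma(S)$. For every cut $S'$,
\[
\gamma(S')=\sum_{i\in S,\,j\notin S}\frac{h_{ij}g_j}W\big(\one_{S'}(i)-\one_{S'}(j)\big)\le\sum_{i\in S',\,j\notin S'}\frac{h_{ij}g_j}W .
\]
Also $|g/W|\le\Gamma^{-1/2}$. By \eqref{eq:avg}, the average $\bar\omega$ of $g/W$ over the rounds satisfies \eqref{eq:caps}.
\end{IEEEproof}

Now let the gains be nonnegative. Given $\bar\omega$, the scaling factors are found by a procedure in which each relay consults only its neighbors. Relay $j$ holds a pair $(\xi_j,\omega_j)$, while $\xi_s=1$ and $\omega_t=\bar\omega_t$ are fixed. Write
\[
\eta_j=\sum_ih_{ij}\xi_i,\qquad b_j=\sum_kh_{jk}\omega_k .
\]
The link from $i$ to $j$ carries the flow $\xi_ih_{ij}\omega_j$. So relay $j$ has inflow $\omega_j\eta_j$ and outflow $\xi_jb_j$. Put $r=1-1/(4L)$ and $H=\sum_{i,j}h_{ij}\bar\omega_j$. Let $K$ be the least positive integer with $MHr^K\le1/(8(L+1)^2)$.

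\medskip
\noindent\hrulefill

\noindent\textbf{Algorithm 1}
\begin{enumerate}
\item Start each relay $j$ at the first entry of the list
\[
(0,\bar\omega_j),\ (r^K,\bar\omega_j),\ \dots,\ (r,\bar\omega_j),\ (1,\bar\omega_j),\ (1,r\bar\omega_j),\ \dots,\ (1,r^K\bar\omega_j).
\]
\item While some relay can move to its next entry and still have $\xi_jb_j\le\omega_j\eta_j$, move one such relay.
\item Output $\beta_j=\xi_j/(1+\eta_j)$ for all $j\in R$.
\end{enumerate}
\noindent\hrulefill

\begin{theorem}
\label{thm:alg}
For nonnegative rational gains, Algorithm~1 runs in polynomial time and returns a feasible $\bb\ge0$ with
\begin{equation}
\label{eq:alg}
\sqrt{\SNR(\bb)}\ge\frac{\sqrt\Gamma}{4(L+1)^2}-\sqrt M .
\end{equation}
Its rate falls short of $I_{cut}$, and hence of $\frac12\log(1+\SNR^+)$, by at most
\begin{enumerate}
\item[(a)] $2\log(L+1)+3$ bits if $\Gamma\ge64(L+1)^4M$, in particular if $\SNR^+\ge64(L+1)^4M$;
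\item[(b)] $\frac12\log(M+2)+2\log(L+1)+2$ bits for every value of $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
There are at most $(2K+1)M$ moves, and $K$ is polynomial in the input length. For the other relays, a move can only raise an inflow or lower an outflow. Hence $\xi_jb_j\le\omega_j\eta_j$ holds at all relays at all times. If $\Phi_l$ is the final flow from $V_{l-1}$ to $V_l$, then $\Phi_1\ge\dots\ge\Phi_{L+1}$.

\emph{The flow is large.} Let $S=\{s\}\cup\{j\in R:\xi_j=1\}$. Every node outside $S$ has $\omega_j=\bar\omega_j$. So \eqref{eq:caps} gives $\sum_l\Phi_l\ge1/(2(L+1))$, and $\Phi_1\ge1/(2(L+1)^2)$. A relay that stops at the first or last entry of its list has inflow at most $Hr^K$. Any other relay has outflow at least $r$ times its inflow, since otherwise it could move. Since $r^L\ge3/4$,
\[
\Phi_{L+1}\ge r^L\Phi_1-MHr^K\ge\frac1{4(L+1)^2}.
\]

\emph{Feasibility.} If $\E x_i^2\le\xi_i^2$ on one layer, the triangle inequality gives $\E y_j^2\le(1+\eta_j)^2$ on the next. Thus $\E x_j^2\le\xi_j^2\le1$ by induction.

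\emph{Noise.} We have $\beta_jb_j\le\omega_j\eta_j/(1+\eta_j)\le\omega_j$. Backward induction gives $0\le\omega_tu_j\le\omega_j$, and so $\omega_t^2N(\bb)\le|\bar\omega|^2$. Note that $\omega_t>0$, because $\Phi_{L+1}>0$.

\emph{Signal.} Write the coefficient of $x_s$ in $x_j$ as $\xi_j-\zeta_j$. Then $\zeta_s=0$ and $\zeta_j=\beta_j(1+\sum_ih_{ij}\zeta_i)\ge0$. Multiplying by $b_j$ and summing over a layer,
\[
\sum_{j\in V_l}b_j\zeta_j\le\omega(V_l)+\sum_{i\in V_{l-1}}b_i\zeta_i .
\]
Hence $\omega_th_s(\bb)=\sum_{j\in V_L}b_j(\xi_j-\zeta_j)\ge\Phi_{L+1}-\sqrt M\,|\bar\omega|$. Dividing by $|\bar\omega|\le\Gamma^{-1/2}$ proves \eqref{eq:alg}.

Under the condition in (a), \eqref{eq:alg} gives $\SNR(\bb)\ge\Gamma/(64(L+1)^4)$. For (b), use $(\sqrt{\SNR(\bb)}+\sqrt M)^2\le(1+\SNR(\bb))(1+M)$ to obtain $1+\Gamma\le16(L+1)^4(M+2)(1+\SNR(\bb))$.
\end{IEEEproof}

\section{The threshold: hardness below $\frac12\log M$ bits}
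\label{sec:hard}
The term $\sqrt M$ in \eqref{eq:alg} is the cost of the power that relays spend on noise. We show that no efficient scheme can improve its exponent at all fixed depths, unless $\mathrm P=\mathrm{NP}$. Let $\alpha(G)$ be the independence number of a graph $G$ on $n$ vertices. By \cite{hastad,zuckerman}, it is NP-hard to distinguish $\alpha(G)\ge n^{7/8}$ from $\alpha(G)\le n^{1/8}$. We may assume that $n$ exceeds any given constant.

Choose a prime $p\in[n^3,2n^3]$, and put $k=p^2$ and $\nu=\lceil\sqrt n\,\rceil$. The \emph{block} built from $G$ has an input node, two layers of $nk$ relays each, and an output node.
\begin{itemize}
\item The first layer has a relay $(v,\pi)$ for each vertex $v$ and each point $\pi\in\mathbb F_p^2$. It hears the input with gain $1/p$.
\item The second layer has a relay $(v,\ell)$ for each vertex $v$ and each of the $k$ nonvertical lines $\ell\subset\mathbb F_p^2$. It hears $(v',\pi)$ with gain $1$ if $v'=v$, with gain $k^2$ if $vv'$ is an edge and $\pi\in\ell$, and with gain $0$ otherwise.
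\item The output hears every second-layer relay with gain $1/(k\nu)$.
\end{itemize}
The first-layer relays of a vertex are useful only when many of them transmit together. When they do, they flood the second-layer relays of all adjacent vertices with noise.

\begin{lemma}
\label{lem:block}
Let the input node send a zero-mean signal $x$ that is independent of the noises in the block.
\begin{enumerate}
\item[(a)] If $\E x^2=1$, some feasible nonnegative scaling factors give the output an SNR of at least $\alpha(G)^2/(8\nu^2)$ with respect to $x$.
\item[(b)] For all feasible real scaling factors, the coefficient of $x$ in the signal received at the output is at most $(\alpha(G)+4)/\nu$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Run the relays of a maximum independent set at full power, and switch off the rest. The active first-layer relays have $\beta^2=k/(k+1)$. An active second-layer relay receives signal power $k\beta^2$ and noise power $k\beta^2+1$, so it sends $x$ with coefficient at least $1/2$. The output thus receives $x$ with coefficient at least $\alpha(G)/(2\nu)$. The noises forwarded for different vertices are independent, so the total noise power is at most $1+\alpha(G)/\nu^2\le2$.

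(b) Every feasible scaling factor has absolute value at most $1$. Fix a second-layer relay $j=(v,\ell)$, and put $g_i=h_{ij}\beta_i$ for $i$ in the first layer. Since $\E y_j^2\ge1+|g|^2$, the coefficient of $x$ in $x_j$ has absolute value at most
\[
\rho_j=\sum_i\frac{|g_i|}{p\sqrt{1+|g|^2}} .
\]
By the Cauchy--Schwarz inequality, any $m$ terms of this sum contribute at most $\sqrt m/p$. Let $U_v=\{\pi:|\beta_{(v,\pi)}|\ge1/k\}$, and call $v$ \emph{heavy} if $|U_v|\ge k/n^2$. We split the sum into three parts.

The relays of vertices other than $v$ give at most $np$ nonzero terms, and so contribute at most $\sqrt{n/p}\le1/n$. The relays $(v,\pi)$ with $\pi\notin U_v$ have $\sum|g_i|\le1$, and so contribute at most $1/p\le1/n$. The third part, from $\pi\in U_v$, is always at most $1$. It is at most $1/n$ if $v$ is not heavy.

Suppose instead that $v$ has a heavy neighbor $v'$. If $\ell$ meets $U_{v'}$, then $|g|\ge k$, and the third part is at most $1/p$. A uniformly random nonvertical line contains a given point with probability $1/p$, and two given points with probability at most $1/p^2$. So the variance of $|\ell\cap U_{v'}|$ is at most its mean, which is $|U_{v'}|/p\ge n$. By Chebyshev's inequality, at most a fraction $1/n$ of the lines miss $U_{v'}$. The third part therefore averages at most $2/n$ over $\ell$.

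Thus the average of $\rho_{(v,\ell)}$ over $\ell$ is at most $4/n$, unless $v$ is heavy and has no heavy neighbor. In that case it is at most $1+2/n$. These exceptional vertices form an independent set. Hence $\sum_j\rho_j\le k(\alpha(G)+4)$, and we multiply by the gain $1/(k\nu)$.
\end{IEEEproof}

\begin{theorem}
\label{thm:hard}
The following problems are NP-hard, even when every gain is a nonnegative ratio of integers bounded by a polynomial in $M$.
\begin{enumerate}
\item[(a)] For $L=2$: distinguish $\SNR^+\ge M^{1/15}$ from $\SNR^*\le M^{-1/15}$.
\item[(b)] For any fixed $0<\epsilon<1$ and $L=24\lceil8/\epsilon\rceil$: distinguish $\SNR^+\ge M^{1-\epsilon}$ from $\SNR^*\le1/M$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $n$ be large. By Lemma~\ref{lem:block}, a block attains an SNR of at least $\sqrt n$ if $\alpha(G)\ge n^{7/8}$. Its signal gain is always at most $n^{-1/4}$ if $\alpha(G)\le n^{1/8}$. For (a), use one block with input $s$ and output $t$. Then $M=2nk\le8n^7$, so $\sqrt n\ge M^{1/15}$.

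For (b), let $E=\lceil8/\epsilon\rceil$, $D=8E$ and $m=n^E$. Form a chain of $D$ blocks in which each output node is a relay and serves as the input of the next block. Take $m$ disjoint chains. Each has input $s$, and its last output is linked to $t$ with gain $1$. Then $L=3D$ and, for large $n$, $M=mD(2nk+1)\le n^{E+8}\le m^{1+\epsilon}$.

If $\alpha(G)\ge n^{7/8}$, operate every block as in Lemma~\ref{lem:block}(a) and run every output relay at full power. Each block has SNR at least $1$, so it multiplies the coefficient of $x_s$ by at least $2^{-1/2}$. The noises of different chains are independent and have power at most $1$. For large $n$,
\[
\SNR^+\ge\frac{m^22^{-D}}{m+1}\ge m^{1-\epsilon^2}\ge M^{1-\epsilon}.
\]
If $\alpha(G)\le n^{1/8}$, recall that each output relay has $|\beta_j|\le1$. Every feasible $\bb$ therefore has $|h_s(\bb)|\le m\,n^{-D/4}=1/m$. Since $N(\bb)\ge1$, we get $\SNR^*\le m^{-2}\le1/M$.
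\end{IEEEproof}

The SNR of a given scaling vector can be evaluated in polynomial time. Combining Theorem~\ref{thm:alg}(b) with Theorem~\ref{thm:hard}(b) therefore gives the exact threshold.

\begin{corollary}
\label{cor:threshold}
Consider nonnegative gains and scaling factors. For every fixed $L$, a polynomial-time scheme finds feasible scaling factors within $\frac12\log M+O(1)$ bits of the optimal rate. Unless $\mathrm P=\mathrm{NP}$, for every $\tau<\frac12$ there is a fixed $L$ at which no polynomial-time scheme always comes within $\tau\log M+O(1)$ bits.
\end{corollary}

\section{Illustration}
\label{sec:exa}
The first example explains why our schemes use downstream gains. The other two concern the gap and the scope of Theorem~\ref{thm:mincut}. Gains that are not mentioned are zero.

\textit{\textbf{Example 1} (Layer-by-layer optimization):} Let $V_1=\{a,b\}$, $V_2=\{e,d_1,\dots,d_k\}$ and $g\ge1$. Put $h_{sa}=h_{ae}=h_{be}=h_{et}=g$ and $h_{sb}=h_{bd_i}=1$. The route $s,a,e,t$ alone achieves an SNR of $1/((1+g^{-2})^3-1)\ge g^2/7$.

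The rule of \cite[Lemma 2]{layerwise} chooses $(\beta_a,\beta_b)$ to maximize $\prod_{j\in V_2}(1+\SNR_j)$. The greedy scheme of \cite{greedy} maximizes the same product over a list that contains a vector with $b$ at full power. With $b$ at full power, $\beta_b^2=1/2$ and the product is at least $(4/3)^k$. If $\beta_b^2\le1/4$, it is at most $(2+g^2)(6/5)^k$. So for a suitable $k=O(\log(2g))$, both rules choose $\beta_b^2>1/4$. Node $e$ then receives signal power at most $4g^2$ and noise power at least $g^2/4$, and the SNR at $t$ is at most $16$. The loss is unbounded as $g$ grows. In particular, the layer-by-layer principle, which is argued in \cite{layerwise} for equal gains between adjacent layers, does not extend to arbitrary gains. \hfill$\blacksquare$

\textit{\textbf{Example 2} (The gap must grow as $\log L$):} Let $L=2K-1$, and number the relays of each layer $1,\dots,n$. All links out of $s$ and into $t$ have gain $g$. Between relay layers, relay $i$ of an odd layer reaches relay $j$ of the next layer with gain $g\,n^{4(j-i)}$. Relay $j$ of an even layer reaches only relay $j$ of the next layer, with gain $g$. There are $n$ link-disjoint paths whose gains all equal $g$, so $\Gamma=\Gamma(\{s\})=ng^2$.

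Take a feasible $\bb\ge0$ with $\SNR(\bb)\ge g^2$, so that $u_j/h_s\le1/g$ for all $j$. Let $\xi_i$ be the coefficient of $x_s$ in $x_i$. The numbers $\xi_ih_{ij}u_j/h_s$ form a unit flow from $s$ to $t$. Let $F^k_j$ be the flow through relay $j$ of layer $2k-1$. Then $F_j^k\le g\,u_j/h_s$.

The flow from layer $2k-1$ to layer $2k$, for $k<K$, is a matrix of rank one, so its entries are $F_i^kF_j^{k+1}$. These entries are at most $n^{-4}$ when $i>j$. Hence the sets $I_k=\{j:F^k_j>n^{-2}\}$ satisfy $\max I_k\le\min I_{k+1}$, and $\sum_k|I_k|\le n+K-1$. Each $I_k$ carries a flow of at least $1-1/n$. By the Cauchy--Schwarz inequality,
\[
\frac{g^2}{\SNR(\bb)}\ge\sum_{k=1}^K\sum_j(F_j^k)^2\ge\sum_{k=1}^K\frac{(1-1/n)^2}{|I_k|}\ge\frac{(1-1/n)^2K^2}{n+K-1}.
\]
Thus $\SNR^+\le(4+o(1))\Gamma/(L+1)^2$ as $n\to\infty$, uniformly in $g$. For odd $L$, the first gap in Corollary~\ref{cor:bits} is therefore optimal to within two bits. \hfill$\blacksquare$

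\textit{\textbf{Example 3} (Noise cancellation can exceed the cut value):} This is a spatial form of one step of the Schalkwijk--Kailath feedback scheme \cite{sk}. Let $V_1=\{a,b\}$ and $V_2=\{e,d\}$. Put $h_{sb}=h_{et}=g$ and $h_{sa}=h_{ae}=h_{be}=h_{bd}=h_{dt}=B$. The cut $\{s,a,e\}$ shows that $\Gamma\le2g^2$.

With $\lambda=(1+g^2)^{-1/2}$, choose $\beta_a=\lambda g/B$, $\beta_b=-\lambda$ and $\beta_d=-g/(\lambda B^2)$, and run $e$ at full power with $\beta_e>0$. This is feasible for large $B$. Node $e$ receives $-B\lambda z_b+\lambda gz_a+z_e$. As $B\to\infty$, we have $x_e\to-z_b$ and $Bx_d\to g^2x_s+gz_b$ in mean square. So $y_t\to g^2x_s+z_t$, and the SNR tends to $g^4$. Hence $\SNR^*/\Gamma$ is unbounded, and the upper bound of Theorem~\ref{thm:mincut} does not extend to $\SNR^*$, even for nonnegative gains. \hfill$\blacksquare$

\section{Conclusion and Future Work}
\label{sec:concl}
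Without noise cancellation, and at rates above a threshold that is $\frac12\log M$ up to a term depending on the depth, the optimal ANC rate of a layered network is given by a minimum cut, within a gap that depends only on the depth. For nonnegative gains and scaling factors the gap is logarithmic in the depth, and a gap of that order is attained in polynomial time. Below the threshold, already at bounded depth, it is NP-hard to tell a rate near $\frac12\log M$ from a rate near zero.

Three questions remain. For gains of both signs, we have shown that good scaling factors exist but not how to find them efficiently. We also do not know whether the gap in that case must be linear in $L$. Finally, our hardness result reaches the coefficient $\frac12$ only as the depth grows, and the best coefficient at a given depth, such as $L=2$, is open.

\end{document}
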